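# Sharp exponents for reducing a finite family of nonspreading mappings and variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $N$ nonspreading or nonexpansive mappings with a common fixed point on a bounded closed convex subset of a real Hilbert space, and let $r$ be the largest of their residuals. Variational inequalities for inverse-strongly monotone operators are included. We determine how well $r$ can be reproduced by $M<N$ nonspreading or nonexpansive mappings with values in the same Hilbert space. One mapping can keep its residual between constant multiples of $r^2$ and $r$. We prove that two firmly nonexpansive mappings can keep their larger residual between constant multiples of $r^{3/2}$ and $r$. Both exponents are optimal, however the new mappings are constructed. The exponent $2$ is optimal for $M=1$ in every dimension at least two. The exponent $3/2$ is optimal for every $2\le M<N$ once the dimension exceeds a bound depending only on $M$. The last statement rests on the Borsuk–Ulam theorem.

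**Keywords:** nonspreading mapping; firmly nonexpansive mapping; $S$-mapping; approximate common fixed point; Borsuk–Ulam theorem

## 1 Introduction

Throughout, $H$ denotes a real Hilbert space, $\mathbb B$ is its closed unit ball, and $C\subset H$ is nonempty, closed and convex. The fixed point set of $T:C\to H$ is written $F(T)$. The mapping $T$ is *nonexpansive* if it is $1$-Lipschitz, and *firmly nonexpansive* if $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$ for all $x,y\in C$. Following Kohsaka and Takahashi [1], it is *nonspreading* if
$$2\|Tx-Ty\|^2\le\|Tx-y\|^2+\|x-Ty\|^2,\quad\forall x,y\in C.$$
Firmly nonexpansive mappings have both of the other properties. We call $T$ *admissible* if it is nonexpansive or nonspreading.

For $A:C\to H$, let $VI(C,A)$ be the set of $u\in C$ with $\langle Au,v-u\rangle\ge0$ for all $v\in C$. Suppose that $A$ is *$\alpha$-inverse-strongly monotone*, that is, $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$, and let $0<\lambda\le2\alpha$. With $P_C$ the metric projection, $P_C(I-\lambda A)$ is nonexpansive and has fixed point set $VI(C,A)$. Families of admissible mappings therefore include these variational inequalities.

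A standard way to treat a family is to replace it by one mapping. In 1973, Bruck [2] proved a result whose finite Hilbert space form is the following.

**Theorem 1.1** *If nonexpansive mappings $T_1,\dots,T_N$ on $C$ have a common fixed point, then any convex combination $S$ of them with positive weights is nonexpansive, and $F(S)=\bigcap_iF(T_i)$.*

In 2012, Kangtunyakarn [3] based a hybrid method on an analogue for the $S$-mapping of [4], which is recalled in Definition 2.1. For positive weights it reads as follows.

**Theorem 1.2** *If nonspreading mappings $T_1,\dots,T_N:C\to C$ have a common fixed point, then their $S$-mapping satisfies $F(S)=\bigcap_iF(T_i)$. It is also quasi-nonexpansive, that is, $\|Sx-p\|\le\|x-p\|$ for $x\in C$ and $p\in F(S)$.*

These theorems concern exact solutions, whereas an iteration stopped in finite time gives an approximate one. For a finite family $\mathcal T=\{T_i\}$, put
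$$r_{\mathcal T}(x)=\max_i\|x-T_ix\|.$$
We say that a family $\mathcal S$ of admissible mappings of $C$ into $H$ *reduces $\mathcal T$ with exponent $a$* if there are $c,K>0$ such that
$$c\,r_{\mathcal T}(x)^a\le r_{\mathcal S}(x)\le K\,r_{\mathcal T}(x),\quad\forall x\in C.\tag{1.1}$$
The right inequality says that approximate solutions of the original problem are kept. The left one measures the accuracy lost in returning to that problem.

Both the right inequality and admissibility are needed for a meaningful question. Without the former, one could take the projection onto the solution set. Without the latter, one could apply at each point a mapping $T_i$ of largest residual.

The usual reductions have exponent $2$; see Sipoş [5, Lemma 3.7] for convex combinations and Example 2.5 for $S$-mappings. We ask whether any other construction does better, possibly by keeping several mappings. For $N$ admissible mappings with a common fixed point on a bounded set, we prove that the least exponent always attainable with $M$ admissible mappings is
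$$\begin{cases}2&\text{if }1=M<N,\\ 3/2&\text{if }2\le M<N,\\ 1&\text{if }M\ge N.\end{cases}\tag{1.2}$$
Here $H$ must have dimension at least a finite number $d_M$, with $d_1=2$. Thus a second mapping improves the exponent, and no further mapping improves it until all $N$ are available. The lower bounds allow $c$ and $K$ to depend on the family.

To our knowledge, neither the exponent $3/2$ nor these lower bounds have appeared before. Pierra [6] reduced a family of convex constraints to two by passing to a product space, whereas (1.1) keeps the space fixed. Ryu [7] proved that certain splitting formulas for a sum of three monotone operators cannot exist without enlarging the space. His theorem concerns exact zeros and a prescribed type of formula, while ours put no restriction on how $\mathcal S$ is obtained. In our problem, one extra variable removes the loss for two mappings (Example 2.6), but extra variables do not remove it for one mapping (Corollary 3.5).

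## 2 Preliminaries

We first state three classical tools and then prove the lemmas needed in Section 3. When two points $x,x'$ are fixed, we write $\Delta x=x-x'$ and $\Delta f=f(x)-f(x')$.

A mapping $R$ is firmly nonexpansive if and only if $I-R$ is, and if and only if $I-2R$ is nonexpansive. Such a mapping is nonexpansive and *monotone*, that is, $\langle\Delta R,\Delta x\rangle\ge0$. Convex combinations of firmly nonexpansive mappings are firmly nonexpansive; see [8].

**Lemma 2.1** (See [9, 10]) *A nonexpansive mapping from any subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space. Consequently, a firmly nonexpansive mapping from any subset of $H$ into $H$ has a firmly nonexpansive extension to $H$.*

**Lemma 2.2** (See [11]) *Let $Y$ be a subset of a finite-dimensional normed space, with induced metric $\delta$. There are $n\in\mathbb N$, $K\ge1$ and $\sigma:Y\to\mathbb R^n$ such that*
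$$\delta(y,y')\le\|\sigma(y)-\sigma(y')\|^2\le K\delta(y,y'),\quad\forall y,y'\in Y.$$

**Lemma 2.3** (See [12]) *Every continuous odd mapping from the $n$-dimensional sphere into $\mathbb R^n$ has a zero.*

The next lemma lets us work with continuous monotone mappings. It uses the familiar device of absorbing errors in extra orthogonal coordinates, and we claim no novelty for it.

**Lemma 2.4** *If $T:C\to H$ is admissible, there is a firmly nonexpansive $R:H\to H$ such that*
$$\tfrac14\|x-Tx\|\le\|Rx\|\le2\|x-Tx\|,\quad\forall x\in C.$$

*Proof* If $T$ is nonexpansive, extend it to $H$ and take $R=(I-T)/2$.

Let $T$ be nonspreading. With $a=x-Tx$, $b=y-Ty$ and $d=Tx-Ty$, the defining inequality becomes $2\langle d,a-b\rangle+\|a\|^2+\|b\|^2\ge0$. Hence $U=2T-I$ satisfies
$$\|Ux-Uy\|^2=\|x-y\|^2-4\langle d,a-b\rangle\le\|x-y\|^2+2\|a\|^2+2\|b\|^2.$$
Let $\{\mathbf 1_x\}$ be the standard basis of $\ell^2(C)$. The mapping $(x,\sqrt2\|x-Tx\|\mathbf 1_x)\mapsto Ux$ is then nonexpansive on a subset of $H\oplus\ell^2(C)$. Extend it by Lemma 2.1 and restrict the extension to $H\oplus\{0\}$. This gives a nonexpansive $V:H\to H$ with $\|Vx-Ux\|\le\sqrt2\|x-Tx\|$ on $C$. The mapping $R=(I-V)/2$ satisfies
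$$\|Rx-(x-Tx)\|\le\|x-Tx\|/\sqrt2,$$
which implies the assertion. □

For a family $\mathcal T=\{T_i\}_{i=1}^N$, we fix such mappings $R_i$ and put
$$A=\sum_{i=1}^NR_i,\qquad\rho(x)=\max_i\|R_ix\|.\tag{2.1}$$
Then $\frac14r_{\mathcal T}\le\rho\le2r_{\mathcal T}$ on $C$.

**Definition 2.1** (See [4]) Let $T_1,\dots,T_N:C\to C$, and let $\alpha_1^j,\alpha_2^j,\alpha_3^j$ be nonnegative with sum $1$ for each $j$. Put $U_0=I$ and
$$U_j=\alpha_1^jT_jU_{j-1}+\alpha_2^jU_{j-1}+\alpha_3^jI.$$
The *$S$-mapping* is $S=U_N$.

**Example 2.5** Suppose that the $T_j$ are admissible with a common fixed point $p$, that $C\subset p+D\mathbb B$, and that $\alpha_1^j\alpha_2^j>0$ for all $j$. Then $\|x-Sx\|$ obeys the two inequalities in (1.1) with $a=2$.

Indeed, put $\delta_j=\|U_{j-1}x-T_jU_{j-1}x\|$, so that $\|U_jx-x\|\le\delta_1+\dots+\delta_j$. Lemma 2.4 gives
$$\|y-T_jy\|\le8\|z-T_jz\|+4\|y-z\|,\quad\forall y,z\in C.$$
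Apply this to $x$ and $U_{j-1}x$ in both orders. By induction, $\sum_j\delta_j$ and $r_{\mathcal T}(x)$ are comparable. This gives the right inequality in (1.1).

Admissible mappings with a fixed point are quasi-nonexpansive. So the numbers $\xi_j=\|x-p\|^2-\|U_jx-p\|^2$ satisfy
$$\xi_j\ge(1-\alpha_3^j)\xi_{j-1}+\alpha_1^j\alpha_2^j\delta_j^2.$$
Since $\xi_0=0$ and $\xi_N\le2D\|x-Sx\|$, the left inequality follows.

**Example 2.6** With the notation (2.1), define $Q_\pm(x,y)=(Ax,\,y\pm\rho(x))$ on $H\oplus\mathbb R$. The number $m=\langle\Delta A,\Delta x\rangle$ is at least $\sum_i\|\Delta R_i\|^2$. Hence $(\Delta\rho)^2\le m$ and $\|\Delta A\|^2\le Nm$, and so
$$\langle\Delta Q_\pm,(\Delta x,\Delta y)\rangle\ge\tfrac12\bigl(m+(\Delta y)^2\bigr)\ge\frac{\|\Delta Q_\pm\|^2}{2N+4}.$$
Thus the two mappings $I-Q_\pm/(2N+4)$ are firmly nonexpansive. Moreover,
$$\rho(x)+|y|\le\max_\pm\|Q_\pm(x,y)\|\le(N+1)\rho(x)+|y|.$$
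With one extra variable, two mappings therefore reproduce $r_{\mathcal T}$ up to constants.

We now prepare the lower bounds. Fix $M\ge1$ and put
$$\gamma_M=\begin{cases}2&\text{if }M=1,\\3/2&\text{if }M\ge2,\end{cases}\qquad E=\Bigl\{s\in\mathbb R^{M+1}:\sum_is_i=0\Bigr\}.$$
Let $\Omega$ be the unit sphere of $E$, which has dimension $M-1$. We assume $\dim H>M$ and identify $E$ isometrically with a subspace of $H$.

**Definition 2.2** Let $\sigma:\Omega\to H$ be continuous and even, and let $\ell>0$. A set $Z\subset H$ *surrounds $\sigma$ at scale $\ell$* if the following holds. For every $s\in\Omega$ and every unit vector $u\in H$ orthogonal to $s$, the point $\sigma(s)+\ell u$ is a convex combination of points of $Z$ lying within distance $2\ell$ of $\sigma(s)$.

**Lemma 2.7** *Let $Z$ surround $\sigma$ at scale $\ell$, and let $\tau>0$. Let $Q_1,\dots,Q_M:H\to H$ be continuous and monotone, with $\|Q_jz\|\le\tau$ for all $z\in Z$ and all $j$. Then there are $s\in\Omega$ and $y\in[-\ell,\ell]$ such that*
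$$\|Q_j(\sigma(s)+ys)\|\le5\tau,\quad j=1,\dots,M.$$

*Proof* Let $x=\sigma(s)+ys$ with $|y|\le\ell$. If $z\in Z$ and $\|z-\sigma(s)\|\le2\ell$, monotonicity gives
$$\langle Q_jx,z-x\rangle\le\langle Q_jz,z-x\rangle\le3\tau\ell.$$
Taking convex combinations, we get $\langle Q_jx,\ell u-ys\rangle\le3\tau\ell$ for every unit vector $u\perp s$. Therefore
$$\ell\,\bigl\|Q_jx-\langle Q_jx,s\rangle s\bigr\|\le3\tau\ell+y\langle Q_jx,s\rangle.\tag{2.2}$$

Define
$$f_j(s,y)=\langle Q_j(\sigma(s)+ys),s\rangle+3\tau y/\ell.$$
This function is continuous, and it is strictly increasing in $y$. By (2.2), $f_j(s,-\ell)\le0\le f_j(s,\ell)$. So $f_j(s,\cdot)$ has a unique zero $y_j(s)\in[-\ell,\ell]$. The function $y_j$ is continuous, because it is bounded and has a closed graph. It is odd, because $f_j(-s,-y)=-f_j(s,y)$.

There is an $s$ at which all the $y_j(s)$ have the same value $y$. This is trivial for $M=1$. For $M\ge2$ it follows from Lemma 2.3, applied to $(y_j-y_M)_{j<M}:\Omega\to\mathbb R^{M-1}$.

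At $x=\sigma(s)+ys$ we have $\langle Q_jx,s\rangle=-3\tau y/\ell$. This number has modulus at most $3\tau$, and it makes the last term of (2.2) nonpositive. Hence $\|Q_jx\|\le3\sqrt2\,\tau\le5\tau$. □

The next lemma builds $M+1$ mappings for which the conclusion of Lemma 2.7 fails by a power.

**Lemma 2.8** *Write $\gamma=\gamma_M$. There is an integer $d_M>M$, with $d_1=2$, such that the following holds when $\dim H\ge d_M$. There are $\Lambda\ge5$ and a continuous even $\sigma:\Omega\to E^\perp$ with $\|\sigma(s)\|\le\Lambda-2$. For each sufficiently small $\varepsilon\in(0,1)$, there are a set $Z_\varepsilon\subset\Lambda\mathbb B$ surrounding $\sigma$ at some scale $\ell\le1$, and firmly nonexpansive mappings*
$$R_{i,\varepsilon}:Y_\varepsilon:=Z_\varepsilon\cup\sigma(\Omega)\to H,\quad i=1,\dots,M+1,$$
*with these properties:*

(a) *$\|R_{i,\varepsilon}z\|\le2\Lambda\varepsilon^\gamma$ for $z\in Z_\varepsilon$;*

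(b) *$\langle R_{i,\varepsilon}\sigma(s),s\rangle=\varepsilon s_i/4$ for $s\in\Omega$;*

(c) *for $y\in Y_\varepsilon$ and $w\in\mathbb B\cap E^\perp$,*
$$\|P_Ey\|\le\sqrt\varepsilon,\qquad\|R_{i,\varepsilon}y\|^2\le\tfrac12\varepsilon^\gamma,\qquad\langle R_{i,\varepsilon}y,y-w\rangle\ge\varepsilon^\gamma.$$

*Proof* In both cases below, $Z_\varepsilon$ is disjoint from $\sigma(\Omega)$, and $\sigma(s)=\sigma(s')$ only when $s'=\pm s$. We take $R_{i,\varepsilon}=J+h_i$, where
$$h_i=0\ \text{ on }Z_\varepsilon,\qquad h_i(\sigma(s))=\tfrac14\varepsilon s_is,$$
and $J$ is a positive semidefinite self-adjoint operator with range in $E^\perp$ and $\|J\|\le\varepsilon\le1/8$. The mapping $h_i$ is well defined because $s_is$ is even in $s$. Property (b) is immediate.

For two points $y,y'\in Y_\varepsilon$, put $\nu=\langle J\Delta y,\Delta y\rangle$, so that $\|J\Delta y\|^2\le\nu/8$. For firm nonexpansiveness it suffices to show that
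$$\|\Delta h_i\|^2\le\nu/8,\qquad|\langle\Delta h_i,\Delta y\rangle|\le\nu/2.\tag{2.3}$$
Indeed, these give $\|\Delta R_{i,\varepsilon}\|^2\le\nu/2\le\langle\Delta R_{i,\varepsilon},\Delta y\rangle$. They are trivial when both points lie in $Z_\varepsilon$.

We shall also verify that, for $y\in Y_\varepsilon$ and $w\in\mathbb B\cap E^\perp$,
$$\|P_Ey\|\le\sqrt\varepsilon,\qquad\|Jy\|\le2\Lambda\varepsilon^\gamma,\qquad\langle Jy,y-w\rangle\ge\varepsilon^\gamma.\tag{2.4}$$
This implies (a). It also implies (c), because $\langle h_i(y),y-w\rangle=0$ and, for small $\varepsilon$,
$$\|R_{i,\varepsilon}y\|^2\le4\Lambda^2\varepsilon^{2\gamma}+\varepsilon^2/16\le\varepsilon^\gamma/2.$$

*Case $M=1$.* Choose a unit vector $g\in E^\perp$. Put
$$\sigma\equiv3g,\quad\Lambda=5,\quad J=\varepsilon^2P_{E^\perp},\quad Z_\varepsilon=\{3g+u:u\in E^\perp,\ \|u\|=1\}.$$
This set surrounds $\sigma$ at scale $1$. For the pair formed by $3g$ and a point of $Z_\varepsilon$, we have $\nu=\varepsilon^2$, $\|\Delta h_i\|\le\varepsilon/4$ and $\Delta h_i\perp\Delta y$. So (2.3) holds. Every $y\in Y_\varepsilon$ lies in $E^\perp$ and satisfies $2\le\|y\|\le4$, which gives (2.4).

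*Case $M\ge2$.* Let $P_sx=\langle x,s\rangle s$, and let $\delta(s,s')=\|P_s-P_{s'}\|\le1$ in the operator norm. If $\bar e_i$ is the projection of the $i$th coordinate vector of $\mathbb R^{M+1}$ onto $E$, then $s_is=P_s\bar e_i$. It follows that
$$\|s_is-s_i's'\|\le\delta(s,s'),\qquad|\langle s,u\rangle|\le\delta(s,s')\quad\text{for }u\in\mathbb B,\ u\perp s'.\tag{2.5}$$
Lemma 2.2, applied to $\{P_s:s\in\Omega\}$, gives a continuous even mapping $\sigma:\Omega\to X=\mathbb R^n$ with
$$\|\sigma(s)-\sigma(s')\|^2\ge\delta(s,s').\tag{2.6}$$
After a translation, $\|\sigma(s)\|\ge3$ for all $s$. Put $\Lambda=2+\max\|\sigma\|$ and $d_M=M+n+1$. We regard the orthogonal sum $E\oplus X\oplus\mathbb Rf$, where $\|f\|=1$, as a subspace of $H$.

With $\ell=\sqrt\varepsilon$, define
$$Jx=\ell^3P_Xx+\ell^2\langle x,f\rangle f,$$
$$Z_\varepsilon=\{\sigma(s)+\ell u\pm\ell f:\ s\in\Omega,\ u\in\mathbb B,\ u\perp s,\ u\perp f\}.$$
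A unit vector orthogonal to $s$ has the form $u+\alpha f$, with $u$ as in this definition and $|\alpha|\le1$. So $Z_\varepsilon$ surrounds $\sigma$ at scale $\ell$.

For $y=\sigma(s)$ and $y'=\sigma(s')$, we have $\Delta h_i\perp\Delta y$. By (2.5) and (2.6),
$$\|\Delta h_i\|^2\le\ell^4\delta(s,s')^2/16\le\ell^3\|\Delta y\|^2/16=\nu/16.$$
For $y=\sigma(s)$ and $y'=\sigma(s')+\ell u\pm\ell f$, we have
$$\nu=\ell^3\|P_X\Delta y\|^2+\ell^4,\qquad\|\Delta h_i\|^2\le\ell^4/16.$$
Using (2.5) and (2.6) again,
$$|\langle\Delta h_i,\Delta y\rangle|\le\frac{\ell^3}4|\langle s,u\rangle|\le\frac{\ell^3}4\|\sigma(s)-\sigma(s')\|^2\le\frac{\ell^3}2\bigl(\|P_X\Delta y\|^2+\ell^2\bigr)\le\frac\nu2.$$
This proves (2.3).

Finally, each $y\in Y_\varepsilon$ satisfies $\|P_Ey\|\le\ell$, $|\langle y,f\rangle|\le\ell$ and $2\le\|P_Xy\|\le\Lambda$. Hence $\|Jy\|\le(\Lambda+1)\ell^3$, and
$$\langle Jy,y-w\rangle\ge\ell^3\|P_Xy\|(\|P_Xy\|-1)-\ell^3\ge\ell^3.$$
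Since $\ell^3=\varepsilon^\gamma$, we obtain (2.4). □

## 3 Main results

We begin with the construction. The idea of part (ii) is that strong cancellation in $\sum_iR_ix$ forces the approximate solutions into a thin slab. The direction across the slab can then play the role of the extra variable in Example 2.6.

**Theorem 3.1** *Let $\mathcal T$ be a family of $N$ admissible mappings of $C$ into $H$ with a common fixed point $p$. Suppose that $C\subset p+D\mathbb B$, where $D>0$.*

(i) *There is a firmly nonexpansive $S:H\to H$ such that*
$$\frac{r_{\mathcal T}(x)^2}{32ND}\le\|x-Sx\|\le r_{\mathcal T}(x),\quad\forall x\in C.$$

(ii) *There are firmly nonexpansive $S_+,S_-:H\to H$ such that*
$$\frac{r_{\mathcal T}(x)^{3/2}}{10^7N^2\sqrt D}\le\max_\pm\|x-S_\pm x\|\le r_{\mathcal T}(x),\quad\forall x\in C.$$

*If $C$ is a ball centered at $p$, these mappings take $C$ into itself.*

*Proof* After a translation and a dilation, $p=0$ and $D=1$. We use the notation (2.1). Since $R_i0=0$, we have $\rho\le1$ on $C$. The last assertion will follow because the new mappings are nonexpansive and fix $p$.

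For (i), take $S=I-A/(2N)$. It is firmly nonexpansive, and the estimates follow from
$$\rho(x)^2\le\langle Ax,x\rangle\le\|Ax\|\le N\rho(x),\quad\forall x\in C.$$

We prove (ii) in four steps.

*Step 1. Definition of the mappings.* Put $L=2N+8$ and $w_k=2^{-k}$ for $k\ge1$. Let $\mathcal K$ be the set of those $k$ for which some unit vector $e_k$ satisfies
$$|\langle z,e_k\rangle|\le Lw_k\quad\text{whenever }z\in C\text{ and }\rho(z)\le w_k^3.\tag{3.1}$$
Fix such vectors. By changing their signs successively, we arrange that $\langle e_k,e_{k'}\rangle\ge0$ whenever $k,k'$ are consecutive elements of $\mathcal K$. All sums and suprema over $k$ below run over $\mathcal K$, and they are zero if $\mathcal K$ is empty.

Let $\theta(t)=\min\{1,\max\{0,t\}\}$. Define functions on $H$ by
$$v_k(x)=\frac{\langle x,e_k\rangle}{Lw_k},\qquad g_k=\theta(v_k-1)-\theta(-v_k-1),\qquad\lambda=\max\Bigl\{\rho,\ \sup_kw_k^2|g_k|\Bigr\},$$
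$$a_k=\theta\bigl(2\lambda/w_k^2-1\bigr),\qquad b_k^\pm=\theta(\pm v_k-2+3a_k).$$
If $\lambda\le w_k^2/2$, then $a_k=0$ and $|g_k|\le1/2$, so $|v_k|\le3/2$. If $\lambda\ge w_k^2$, then $a_k=1$. Consequently,
$$\lambda\le w_k^2/2\ \Longrightarrow\ b_k^+=b_k^-=0,\qquad\quad\lambda\ge w_k^2\ \Longrightarrow\ b_k^++b_k^-\ge1.\tag{3.2}$$
Now set
$$G=\frac1L\sum_kw_k^3g_ke_k,\qquad\Phi_\pm=\pm\frac1L\sum_kw_k^3b_k^\pm e_k,$$
$$B=A+G,\qquad Q_\pm=19B+\Phi_\pm,\qquad S_\pm=I-\frac{Q_\pm}{722(N+1)}.$$
The series converge absolutely and uniformly.

*Step 2. The mappings $S_\pm$ are firmly nonexpansive.* Fix $x,x'\in H$. For bounded real numbers $c_k$, put $u=L^{-1}\sum_kw_k^3c_ke_k$. The definition of $v_k$ and the Cauchy–Schwarz inequality give
$$\langle u,\Delta x\rangle=\sum_kw_k^4c_k\Delta v_k,\qquad\|u\|^2\le\sum_kw_k^4c_k^2.\tag{3.3}$$
Since $g_k$ is a nondecreasing $1$-Lipschitz function of $v_k$, we have $\Delta g_k\Delta v_k\ge(\Delta g_k)^2$. Hence $G$ is monotone, and
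$$m:=\langle\Delta B,\Delta x\rangle\ge\sum_i\|\Delta R_i\|^2+\sum_kw_k^4(\Delta g_k)^2.$$
Together with (3.3) and the definition of $\lambda$, this yields
$$\|\Delta B\|^2\le(N+1)m,\qquad(\Delta\lambda)^2\le m.\tag{3.4}$$

As a function of $\lambda$, the quantity $w_k^2a_k$ has slope $2$ on $[w_k^2/2,w_k^2]$ and slope $0$ elsewhere. These intervals are disjoint. Thus $\sum_kw_k^2|\Delta a_k|\le2|\Delta\lambda|$, and so
$$\sum_kw_k^4(\Delta a_k)^2\le4m.\tag{3.5}$$
Since $\theta$ is nondecreasing and $1$-Lipschitz, $\Delta b_k^\pm(\pm\Delta v_k+3\Delta a_k)\ge(\Delta b_k^\pm)^2$. It follows that
$$\pm\Delta b_k^\pm\Delta v_k\ge\tfrac12(\Delta b_k^\pm)^2-\tfrac92(\Delta a_k)^2.$$
By (3.3) and (3.5), $\langle\Delta\Phi_\pm,\Delta x\rangle\ge\frac12\|\Delta\Phi_\pm\|^2-18m$. Therefore
$$\langle\Delta Q_\pm,\Delta x\rangle\ge m+\tfrac12\|\Delta\Phi_\pm\|^2.$$
From this and (3.4),
$$\|\Delta Q_\pm\|^2\le722(N+1)m+2\|\Delta\Phi_\pm\|^2\le722(N+1)\langle\Delta Q_\pm,\Delta x\rangle.$$
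So $I-S_\pm$, and hence $S_\pm$, are firmly nonexpansive.

*Step 3. The upper estimate.* Let $x\in C$. If $g_k(x)\ne0$, then $|v_k(x)|>1$, and (3.1) gives $w_k^3<\rho(x)$. Summing a geometric series, we obtain
$$\|Gx\|\le\rho(x),\qquad\|Bx\|\le(N+1)\rho(x).\tag{3.6}$$

If $b_k^\pm(x)\ne0$, then $\lambda(x)>w_k^2/2$ by (3.2). So either $\rho(x)>w_k^2/2$, or $w_j^2|g_j(x)|>w_k^2/2$ for some $j$. In the second case $j\le k$ and $\rho(x)>w_j^3\ge w_k^3$. In both cases $w_k^3<2\rho(x)$.

Hence $\|\Phi_\pm x\|\le\rho(x)$ and $\|Q_\pm x\|\le20(N+1)\rho(x)$. Since $\rho\le2r_{\mathcal T}$, the upper estimate follows.

*Step 4. The lower estimate.* Fix $x\in C$ with $\rho(x)>0$, and put
$$q=\max_\pm\|Q_\pm x\|,\qquad\beta_k=\frac{w_k^3}L\bigl(b_k^+(x)+b_k^-(x)\bigr).$$
Then $Q_+x-Q_-x=\sum_k\beta_ke_k$. First we show that
$$\sum_k\beta_k\le4\Bigl\|\sum_k\beta_ke_k\Bigr\|\le8q.\tag{3.7}$$
This is clear if at most one $\beta_k$ is nonzero. Otherwise, let $k_1$ be the first index with $\beta_{k_1}>0$, and let $k_2$ be its successor in $\mathcal K$. By (3.2), $\lambda(x)>w_{k_1}^2/2\ge w_{k_2}^2$, and so $\beta_{k_2}\ge w_{k_2}^3/L$. Since $\beta_k\le2w_k^3/L$ for every $k$, we get $\sum_{k>k_2}\beta_k\le\frac27\beta_{k_2}$. As $\langle e_{k_1},e_{k_2}\rangle\ge0$,
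$$\Bigl\|\sum_k\beta_ke_k\Bigr\|\ge\Bigl(\frac1{\sqrt2}-\frac27\Bigr)(\beta_{k_1}+\beta_{k_2})\ge\frac79\Bigl(\frac1{\sqrt2}-\frac27\Bigr)\sum_k\beta_k\ge\frac14\sum_k\beta_k.$$
This proves (3.7). In particular $\|\Phi_+x\|\le8q$, and hence
$$\|Bx\|\le9q/19\le q.\tag{3.8}$$

Next, choose the integer $k\ge1$ with $w_k^2<\rho(x)\le4w_k^2$. We claim that
$$q\ge w_k^3/(8L).\tag{3.9}$$
We may assume $q\le w_k^3$. Choose $i$ with $\|R_ix\|=\rho(x)$, and let $z\in C$ satisfy $\rho(z)\le w_k^3$. Both $R_i$ and $B-R_i$ are monotone. Thus (3.6) and (3.8) give
$$0\le\langle R_ix-R_iz,x-z\rangle\le\langle Bx-Bz,x-z\rangle\le(2N+4)w_k^3.$$
Since $|\langle R_iz,x-z\rangle|\le2w_k^3$, we have
$$-2w_k^3\le\langle R_ix,x-z\rangle\le(2N+6)w_k^3.$$
This also applies to $z=0$. By subtraction, $|\langle R_ix,z\rangle|\le Lw_k^3$.

The unit vector $R_ix/\rho(x)$ therefore satisfies (3.1), so $k\in\mathcal K$. Since $\lambda(x)\ge\rho(x)>w_k^2$, (3.2) gives $\beta_k\ge w_k^3/L$. Now (3.7) proves (3.9).

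Finally, $w_k^3\ge\rho(x)^{3/2}/8\ge r_{\mathcal T}(x)^{3/2}/64$ and $(N+1)L\le20N^2$. Hence
$$\max_\pm\|x-S_\pm x\|=\frac q{722(N+1)}\ge\frac{r_{\mathcal T}(x)^{3/2}}{722\cdot512\cdot20\,N^2}\ge\frac{r_{\mathcal T}(x)^{3/2}}{10^7N^2}.\qquad\square$$

The next theorem shows that neither exponent can be lowered.

**Theorem 3.2** *Let $1\le M<N$ and $\dim H\ge d_M$. Let $\varphi:(0,1]\to(0,\infty)$ satisfy $\varphi(\eta)/\eta^{\gamma_M}\to\infty$ as $\eta\to0$. Then there are a family $\mathcal T$ of $N$ firmly nonexpansive mappings of $H$ fixing $0$, and positive null sequences $\{t_k\}$, $\{\eta_k\}$ with $t_k/\varphi(\eta_k)\to0$, that have the following property.*

*Let $\mathcal S$ be any family of $M$ admissible mappings of $\mathbb B$ into $H$. Let $k\ge1$ and $\tau>0$, and suppose that*
$$r_{\mathcal S}(z)\le\tau\quad\text{whenever }z\in\mathbb B\text{ and }r_{\mathcal T}(z)\le t_k.\tag{3.10}$$
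*Then some $x\in\mathbb B$ satisfies*
$$r_{\mathcal S}(x)\le40\tau\qquad\text{and}\qquad r_{\mathcal T}(x)\ge\eta_k.$$

*Proof* We may assume $N=M+1$, since adding copies of the identity does not change $r_{\mathcal T}$. We use the objects of Lemma 2.8, with $\gamma=\gamma_M$. Put
$$\mu_k=\Lambda^{-k},\qquad t_k=2\Lambda\mu_k\varepsilon_k^\gamma,\qquad\eta_k=\frac{\mu_k\varepsilon_k}{8N}.$$
Here $\varepsilon_1>\varepsilon_2>\cdots$ are chosen successively so small that Lemma 2.8 applies and
$$t_k/\varphi(\eta_k)\le1/k,\qquad(\Lambda+5)\sqrt{\varepsilon_{k+1}}<\varepsilon_k^\gamma/2.\tag{3.11}$$
The first requirement can be met because $t_k/\eta_k^\gamma$ does not depend on $\varepsilon_k$.

First, we construct $\mathcal T$. On the set $\{0\}\cup\bigcup_k\mu_kY_{\varepsilon_k}\subset\mathbb B$, prescribe
$$R_i0=0,\qquad R_i(\mu_ky)=\mu_kR_{i,\varepsilon_k}y\quad(y\in Y_{\varepsilon_k}).$$
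These values are firmly nonexpansive on each piece $\mu_kY_{\varepsilon_k}$.

To compare different pieces, take a point $\mu_ky$ of the $k$th piece, with prescribed value $\mu_ka$. Take also the origin or a point of a later piece. Write it as $\mu_kw$ and its prescribed value as $\mu_ka'$. By Lemma 2.8,
$$\|y\|\le\Lambda,\qquad\|w\|\le1,\qquad\|a\|\le1,\qquad\max\{\|P_Ew\|,\|a'\|\}\le\sqrt{\varepsilon_{k+1}}.$$
Apply Lemma 2.8(c) to $y$ and $w-P_Ew$. With (3.11), this gives
$$\langle a-a',y-w\rangle-\|a-a'\|^2\ge\tfrac12\varepsilon_k^\gamma-(\Lambda+5)\sqrt{\varepsilon_{k+1}}>0.$$
In particular $y\ne w$. So $R_i$ is well defined and firmly nonexpansive on the whole union. Extend it to $H$ by Lemma 2.1, and put $T_i=I-R_i$.

Next, we estimate $r_{\mathcal T}$. By Lemma 2.8(a),
$$r_{\mathcal T}\le t_k\quad\text{on }\mu_kZ_{\varepsilon_k}.\tag{3.12}$$
Every $s\in\Omega$ has a coordinate $s_i\ge1/(2N)$, because $\sum_is_i=0$ and $\sum_i|s_i|\ge1$. For this $i$ and every real $y\ge0$, monotonicity and Lemma 2.8(b) give
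$$\langle R_i(\mu_k\sigma(s)+ys),s\rangle\ge\langle R_i(\mu_k\sigma(s)),s\rangle\ge\eta_k.$$
For $y\le0$, replace $s$ by $-s$. Thus
$$r_{\mathcal T}(\mu_k\sigma(s)+ys)\ge\eta_k,\quad\forall s\in\Omega,\ y\in\mathbb R.\tag{3.13}$$

Finally, let $\mathcal S$ satisfy (3.10). Let $Q_1,\dots,Q_M$ be the mappings that Lemma 2.4 associates with its members. By (3.12), the continuous monotone mappings $z\mapsto Q_j(\mu_kz)$ have norm at most $2\tau$ on $Z_{\varepsilon_k}$. Lemma 2.7 gives a point $x=\mu_k(\sigma(s)+ys)$, with $|y|\le1$, at which $\|Q_jx\|\le10\tau$ for all $j$.

This point lies in $\mathbb B$. Lemma 2.4 gives $r_{\mathcal S}(x)\le40\tau$, and (3.13) gives $r_{\mathcal T}(x)\ge\eta_k$. □

The mappings $T_i$ just constructed take $\mathbb B$ into itself and are both nonexpansive and nonspreading. So the following classification also holds for either class separately.

**Corollary 3.3** *Let $\dim H\ge d_M$. Consider all families of $N$ admissible mappings with a common fixed point on bounded closed convex subsets of $H$. The least exponent with which every such family can be reduced to $M$ admissible mappings is given by* (1.2).

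*Moreover, if $M<N$, there is one such family $\mathcal T$ on $\mathbb B$ with the following property. If a family $\mathcal S$ of $M$ admissible mappings satisfies*
$$c\,r_{\mathcal T}^{\,a}\le r_{\mathcal S}\le K\,r_{\mathcal T}^{\,b}\quad\text{on }\mathbb B$$
*for some $a,b,c,K>0$, then $a\ge\gamma_Mb$.*

*Proof* Let $M<N$. Apply Theorem 3.2 with $\varphi(\eta)=\eta^{\gamma_M}\log(e/\eta)$ and $\tau=Kt_k^b$. For large $k$,
$$c\,\eta_k^a\le40Kt_k^b\le40K\eta_k^{\gamma_Mb}\log^b(e/\eta_k).$$
Letting $k\to\infty$ gives $a\ge\gamma_Mb$. Theorem 3.1 attains $a=\gamma_M$ with $b=1$.

If $M\ge N$, the family itself gives exponent $1$. The zero mapping on $\mathbb B$ shows that (1.1) cannot always hold with $a<1$. □

For the problem studied in [3], we obtain the following.

**Corollary 3.4** *Suppose that $C$ is bounded. For $i=1,\dots,N$, let $T_i:C\to C$ be nonspreading and let $A_i:C\to H$ be $\alpha_i$-inverse-strongly monotone. Let $0<\lambda\le2\min_i\alpha_i$, and assume that*
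$$\mathfrak F=\bigcap_iF(T_i)\cap\bigcap_iVI(C,A_i)\ne\emptyset.$$
*Then two firmly nonexpansive mappings $S_\pm:H\to H$ reduce the $2N$ mappings $T_i$ and $P_C(I-\lambda A_i)$ with exponent $3/2$. In particular, $C\cap F(S_+)\cap F(S_-)=\mathfrak F$.*

*If $M<N$ and $\dim H\ge d_M$, there are $1$-inverse-strongly monotone $A_1,\dots,A_N$ with $0\in\bigcap_iVI(\mathbb B,A_i)$ such that no $M$ admissible mappings reduce $\{P_{\mathbb B}(I-A_i)\}$ on $\mathbb B$ with an exponent below $\gamma_M$.*

*Proof* The first part follows from Theorem 3.1(ii). For the second, take the family in Corollary 3.3 and put $A_i=I-T_i$. Then $P_{\mathbb B}(I-A_i)=T_i$ on $\mathbb B$. □

Our last corollary shows that, for one mapping, the square-root loss survives any continuous reformulation in a larger space. It uses the connectedness of approximate fixed point sets of a single mapping, an idea that goes back to Bruck [13].

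**Corollary 3.5** *Let $H=\mathbb R^2$ and $M=1$, and take $\mathcal T$, $t_k$, $\eta_k$ as constructed in Theorem 3.2. Let $H'$ be any real Hilbert space, let $S:H'\to H'$ be admissible, let $\pi:H'\to\mathbb R^2$ be continuous, and let $\tau>0$. Suppose that every $z\in\mathbb B$ with $r_{\mathcal T}(z)\le t_k$ equals $\pi(\xi)$ for some $\xi$ with $\|\xi-S\xi\|\le\tau$. Then some $\zeta\in H'$ satisfies*
$$\|\zeta-S\zeta\|\le32\tau\qquad\text{and}\qquad r_{\mathcal T}(\pi(\zeta))\ge\eta_k.$$

*Proof* By (3.12), the hypothesis applies to the points $2\mu_kg$ and $4\mu_kg$. Let $\xi$ and $\xi'$ be the corresponding preimages. The line $3\mu_kg+E$ separates these two points, and $r_{\mathcal T}\ge\eta_k$ on it by (3.13).

Let $Q$ be associated with $S$ by Lemma 2.4. Choose $\beta>0$ with $\beta\|\xi-\xi'\|\le\tau$, and put $\Psi\zeta=Q\zeta+\beta(\zeta-\xi)$. The mapping $\Psi$ is strongly monotone and Lipschitz, so it is a homeomorphism of $H'$. Also $\|\Psi\xi\|\le2\tau$ and $\|\Psi\xi'\|\le3\tau$.

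The preimage of the segment $[\Psi\xi,\Psi\xi']$ is a path from $\xi$ to $\xi'$. Along this path,
$$\|\Psi\zeta\|\le3\tau,\qquad\beta\|\zeta-\xi\|\le\|\Psi\zeta-\Psi\xi\|\le5\tau.$$
Hence $\|Q\zeta\|\le8\tau$ and $\|\zeta-S\zeta\|\le32\tau$ there. The image of the path under $\pi$ meets the separating line, which gives the required $\zeta$. □

**Remark 3.6** Theorem 3.1(ii) is an existence result, and we give no procedure for finding the vectors $e_k$. We have not determined the best dependence of its constant on $N$, or the least possible $d_M$ for $M\ge2$.

## References

1. Kohsaka, F, Takahashi, W: Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces. Arch. Math. **91**, 166-177 (2008)
2. Bruck, RE: Properties of fixed-point sets of nonexpansive mappings in Banach spaces. Trans. Am. Math. Soc. **179**, 251-262 (1973)
3. Kangtunyakarn, A: Strong convergence of the hybrid method for a finite family of nonspreading mappings and variational inequality problems. Fixed Point Theory Appl. **2012**, 188 (2012)
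4. Kangtunyakarn, A, Suantai, S: Hybrid iterative scheme for generalized equilibrium problems and fixed point problems of finite family of nonexpansive mappings. Nonlinear Anal. Hybrid Syst. **3**, 296-309 (2009)
5. Sipoş, A: Effective results on a fixed point algorithm for families of nonlinear mappings. arXiv:1606.03895 (2016)
6. Pierra, G: Decomposition through formalization in a product space. Math. Program. **28**, 96-115 (1984)
7. Ryu, EK: Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. Math. Program. **182**, 233-273 (2020)
8. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
9. Kirszbraun, MD: Über die zusammenziehende und Lipschitzsche Transformationen. Fundam. Math. **22**, 77-108 (1934)
10. Valentine, FA: A Lipschitz condition preserving extension for a vector function. Am. J. Math. **67**, 83-93 (1945)
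11. Assouad, P: Plongements lipschitziens dans $\mathbb R^n$. Bull. Soc. Math. Fr. **111**, 429-448 (1983)
12. Borsuk, K: Drei Sätze über die $n$-dimensionale euklidische Sphäre. Fundam. Math. **20**, 177-190 (1933)
13. Bruck, RE: A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces. Isr. J. Math. **32**, 107-116 (1979)
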